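# The Optimal Convergence Rate of Distributed Stochastic Optimization with Low Informational Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ nodes controls one action and measures a noisy local utility, and each message arrives with probability $p$. Li and Assaad showed that the mean squared distance to the maximizer of the total utility can be made $O(k^{-1/2})$ in $k$ timeslots. Their proof uses a bound $L$ on the second partial derivatives and a one-point strong concavity inequality with constant $\mu$. Under these conditions we show that the best possible error is, up to absolute constants,
$$\frac{\sigma}{\mu}\sqrt{\frac{N^3\ln(1+\kappa/N)}{k}},\qquad \kappa=\frac L\mu,$$
where $\sigma^2$ is the variance of the measured total utility. This holds for all $N\ge6$, all $p>0$, all $\kappa$ above an absolute constant and all large $k$. The upper bound needs only finite variance. The lower bound holds even for centralized algorithms.

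## I. Introduction

In many networks a node can measure how well it is doing, but has no formula for how its action affects the others. The nodes must then perturb their actions and share a few numbers about the outcome.

For this setting Li and Assaad [1] introduced distributed optimization using stochastic perturbation (DOSP). They proved almost sure convergence when the iterates stay bounded, and the rate
$$D_k=\mathbb E\|a_k-a^*\|^2\le\Omega\,k^{-1/2}$$
[1, Theorems 1–5]. The exponent $1/2$ cannot be improved [2], [3]. The cost of a given accuracy is therefore decided by $\Omega$, and their analysis gives an $\Omega$ of order at least $\kappa N^3\sigma/\mu$.

This paper determines the best $\Omega$. It is of order
$$\frac\sigma\mu\,N^{3/2}\sqrt{\ln(1+\kappa/N)}.$$
Three results lead to this formula.

1. A simple variant of DOSP attains $N\sqrt\kappa\,\sigma/\mu$ and converges almost surely.
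2. A second algorithm, which keeps many candidates for the optimum, attains $N^{3/2}\sqrt{\ln(2+\kappa/N)}\,\sigma/\mu$.
3. No algorithm beats the smaller of the two bounds by more than an absolute factor.

Section II reviews earlier work, Section III gives the model and Section IV gives an example. Sections V and VI present the algorithms. Section VII contains the lower bound and the main theorem, and Section VIII concludes. The proofs are in the Appendix.

## II. Related Work

Simultaneous perturbation goes back to Spall [4]. Tang, Ren and Li [5] study a cooperative model close to that of [1], with delays. The sharpest known rates are centralized and concern the optimality gap. We quote them with unit noise and with $\kappa$ measured in operator norm.

For smooth, strongly concave functions with bounded $\kappa$, the optimal gap is of order $N/\sqrt k$ [3], [6]. Hazan and Levy [7] obtain $N\sqrt{\kappa/k}$ up to logarithms. Building on the lower bound of Rajaraman and Han [8], Obozov, Dvinskikh and Gasnikov [9, Theorem 2] show that this order is exact for $\kappa\lesssim\sqrt N$. For larger $\kappa$ their lower bound stays at $N^{5/4}/\sqrt k$, and they prove an upper bound $\widetilde O(N^{1.36}/\sqrt k)$. Online Newton methods give $\widetilde O(N^{3/2}/\sqrt k)$ for concave functions [10], [11]. Higher smoothness, which we do not assume, improves the exponent of $k$ [2], [6], [12].

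The condition called strong concavity in [1] is written, and used, as an inequality between an arbitrary point and the optimum. It is also known as the restricted secant inequality [13], and it does not imply concavity. The upper bounds for concave functions therefore do not cover it. Bounds under the Polyak–Łojasiewicz condition [6], [9] allow non-concave functions, but passing to that condition squares the condition number, so the resulting bounds grow at least linearly in $\kappa$. We know of no earlier matching bounds for the one-point class with growing $\kappa$.

Several of our tools are borrowed.

- Exponential weights with a kernel adapted to the current weights come from Bubeck, Lee and Eldan [14].
- Our normalization of the candidates is an M-estimator of scatter, as in Kent and Tyler [15].
- The optimistic correction follows Auer et al. [16]. Restarts and majority selection are classical [17].
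- The idea of hiding the optimum near the graph of an unknown matrix, and tracking the Fisher information about that matrix, is due to Rajaraman and Han [8]. Our last step is the van Trees argument [18].

The new ingredients are a kernel with second moment $O(N^2)$ and no logarithmic loss, its combination with moving candidates, and a lower bound that follows the information across all scales of a logarithmic valley.

## III. System Model

The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Problem formulation

In each timeslot, node $i\in\{1,\dots,N\}$ chooses a real action and observes a noisy local utility $\widetilde u_i$. It may also broadcast one real number. Its decisions depend only on its own observations, its own random draws and the messages it has received.

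The joint action lies in $\mathcal A$, which is either $\mathbb R^N$ or a box containing $[-2R,2R]^N$. The goal is to maximize the expected total utility $F$. After $k$ timeslots each node reports its own coordinate of an estimate $\widehat a_k$, and
$$D_k=\mathbb E\|\widehat a_k-a^*\|^2 .$$
Timeslots spent on communication count toward $k$.

### B. Basic assumptions

The constants $L,\mu,R,\sigma>0$, $\tau\ge0$ and $p\in(0,1]$ are known.

- **A1** (smoothness). $F$ is twice continuously differentiable and $|F''_{i,j}|\le L$ on $\mathcal A$.
- **A2** (one-point strong concavity). There is $a^*$ with $\|a^*\|\le R$ such that
$$(a-a^*)^T\nabla F(a)\le-\mu\|a-a^*\|^2\qquad\text{for all }a\in\mathcal A.$$
- **A3** (noise). Given the past and the current action $a$, the sum $\sum_i\widetilde u_i$ has mean $F(a)$ and variance at most $\sigma^2+\tau^2\|a-a^*\|^2$.
- **A4** (incomplete information). Each broadcast reaches each other node with probability $p$, independently of everything else.

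It follows that $a^*$ is the unique maximizer, $\nabla F(a^*)=0$, $\|\nabla^2F\|\le NL$ and $\kappa=L/\mu\ge1$.

**Remark 1.** In the notation of [1], $L=\alpha_1$ and $\mu=\alpha_5$. The Lipschitz and noise conditions of [1], with the independence and second moments used in its proofs, give A3 with $\sigma^2=2\operatorname{Var}f(a^*,\mathbf S)+N\alpha_4$ and $\tau^2=2N^2\,\mathbb EL_{\mathbf S}^2$. We keep the budget of one number per node per timeslot, but the number sent need not be the latest observation.

## IV. Motivating Example

For $0<\rho<1/2$, consider
$$F(a_1,a_2)=-\tfrac12(a_1^2+a_2^2)-\ln(\rho^2+a_2^2).$$
It satisfies A2 with $\mu=1$, has $\kappa\asymp\rho^{-2}$, and is not concave. The function $-F$ has a valley whose walls look alike at every scale between $\rho$ and $1$.

When the position of such a valley is unknown, two strategies suggest themselves. Perturbations narrower than the valley avoid having to locate it, at a cost polynomial in $\kappa$. Locating it scale by scale has a cost logarithmic in $\kappa$. These strategies correspond to the next two sections.

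## V. Distributed Optimization Algorithm Using Smooth Perturbation

### A. Algorithm

Throughout, $\Phi\in[-1,1]^N$ has independent coordinates with density $\cos^2(\pi x/2)$. We put $\psi(x)=\pi\tan(\pi x/2)$ and apply it coordinatewise.

Let $r=\lceil p^{-1}\ln(2N)\rceil$ and fix any integer $m\ge r$. Set
$$q=\big(1-(1-p)^r\big)^{N-1}\ge\tfrac12,\qquad \beta_t=\frac1{\mu t},\qquad \gamma_t^2=\frac{6\sigma}{\sqrt{\mu Lmt}}.$$
Choose an integer $t_0\ge2$ such that, for all $t\ge t_0$,
$$\gamma_t\le R,\qquad 4\pi^2N\Big(N^3L^2+\frac{2\tau^2}{m\gamma_t^2}\Big)\le\mu^2t. \tag{1}$$

**Algorithm 1** (node $i$). Start at $a_{i,t_0}=0$. For $t=t_0,t_0+1,\dots$:

1. Draw $\Phi_i$. Play $a_{i,t}+\gamma_t\Phi_i$ for $m$ timeslots, then $a_{i,t}$ for $m$ timeslots.
2. Let $\Delta_i$ be the average utility in the first block minus that in the second. Broadcast it $r$ times.
3. If all the $\Delta_j$ are known, put $\widehat g_i=\psi(\Phi_i)\sum_j\Delta_j/(q\gamma_t)$. Otherwise put $\widehat g_i=0$.
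4. Let $a_{i,t+1}$ be the projection of $a_{i,t}+\beta_t\widehat g_i$ on $[-R,R]$.

The reported estimate is the current iterate.

### B. Convergence results

The usual analysis bounds the norm of the gradient bias. The next lemma shows instead that A2 itself nearly survives smoothing.

**Lemma 1.** *Let $F_\gamma(a)=\mathbb EF(a+\gamma\Phi)$. Under A1 and A2, whenever the perturbed actions are feasible,*
$$\nabla F_\gamma(a)=\gamma^{-1}\mathbb E[\psi(\Phi)F(a+\gamma\Phi)],$$
$$(a-a^*)^T\nabla F_\gamma(a)\le-\mu\|a-a^*\|^2+\tfrac17NL\gamma^2 .$$

*Proof.* See Appendix A.

**Theorem 1.** *Under A1–A4, Algorithm 1 converges to $a^*$ almost surely, and for every $k\ge1$,*
$$D_k\le52\,\frac{\sigma N}{\mu}\sqrt{\frac\kappa k}+\frac{3mt_0R^2}{k}.$$
*If $\mathcal A=\mathbb R^N$, the same holds without the projection.*

*Proof.* See Appendix B.

**Remark 2.** The leading term depends on neither $p$ nor $m$. The fraction of timeslots that carry messages can thus be made arbitrarily small, at the cost of a longer transient.

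## VI. Optimization Algorithm with Multiple Candidates

### A. Testing all candidates with one measurement

Put $\varepsilon=10^{-6}$. A candidate $\theta$ for the optimum predicts the sign of $(a-\theta)^T\nabla F(a)$. The next lemma lets one function value test this prediction for all candidates at once.

**Lemma 2.** *Let $\theta_1,\dots,\theta_M\in\mathbb R^N$ and let $\nu$ be a probability vector. There are functions $X\in\operatorname{conv}\{\theta_j\}$, $w_j\ge0$ and $H_j$ of a standard Gaussian vector $z\in\mathbb R^{N+1}$ such that:*

- *(a) $\sum_j\nu_jw_j(X-\theta_j)=0$;*
- *(b) $\mathbb E[H_j\varphi(X)]=\mathbb E[w_j(X-\theta_j)^T\nabla\varphi(X)]$ for every $\varphi$ that is $C^1$ near the convex hull;*
- *(c) $\mathbb Ew_j^2\le110^2$ for every $j$, and $\sum_j\nu_j\mathbb P(w_j<\varepsilon)\le13\varepsilon$;*
- *(d) $\sum_j\nu_j\mathbb EH_j^2\le CN^2$.*

*Proof.* See Appendix C, which also gives the construction.

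### B. Algorithm

We first describe a routine for a normalized minimization problem. Let $g$ be $C^2$ on the ball of radius 2, and suppose that for some $x^*$ with $\|x^*\|\le1$,
$$|g''_{i,j}|\le\kappa,\qquad (x-x^*)^T\nabla g(x)\ge\|x-x^*\|^2. \tag{2}$$
A *measurement* at $x$ returns $Y$ with conditional mean $g(x)-g(0)$ and conditional second moment at most $V^2$, where $V=6N\kappa$.

With a sufficiently large absolute constant $C_0$, set
$$\ell=\ln(2+\kappa/N),\qquad \gamma=\frac{\varepsilon}{\sqrt{N\kappa}},\qquad \delta=\min\{1,N\gamma\},$$
$$T=\lceil C_0V^2N^3\ell\rceil,\qquad \eta=\sqrt{\frac{\ell}{NV^2T}},\qquad \beta=\frac{\delta\gamma}{V\sqrt{NT}}.$$
Cover the unit ball by $M\le(3/\delta)^N$ closed balls of radius $\delta$ centered in it. Let $\mathcal C_j$ be the intersection of the $j$th ball with the unit ball.

**Routine.** Start with any $\theta_j\in\mathcal C_j$ and uniform $\nu$. Repeat the following $T$ times.

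1. Apply Lemma 2 to the current points and weights. Draw $z$ and $\Phi$ independently, and measure $Y$ at $X+\gamma\Phi$.
2. For each $j$ compute
$$G_j=H_jY+4\varepsilon\mathbf 1\{w_j<\varepsilon\},\qquad s_j=2V^2\,\mathbb E_zH_j^2+1,$$
$$U_j=\operatorname{Proj}_{[-1,1]}(\eta G_j)+\min\{2,\eta^2s_j\}.$$
3. Multiply each $\nu_j$ by $e^{U_j}$ and normalize.
4. Replace each $\theta_j$ by $\operatorname{Proj}_{\mathcal C_j}\big(\theta_j-\beta w_jY\psi(\Phi)/\gamma\big)$.

Return the average $\overline X$ of the $T$ points $X$.

Step 4 lets each candidate move within its cell. This allows a coarse cover, and is the reason the logarithm involves $\kappa/N$ and not $\kappa N$.

**Lemma 3.** *Under (2), $\mathbb P(\|\overline X-x^*\|>1/6)\le1/10$.*

*Proof.* See Appendix D.

Given the horizon $k$, put
$$\varrho_l=2^{-l}R,\qquad m_l=\Big\lceil\frac{\sigma^2+9\tau^2\varrho_l^2}{N^2L^2\varrho_l^4}\Big\rceil,\qquad r'=\lceil p^{-1}\ln(N^3k^2)\rceil .$$
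The number of stages $J=O(\ln k)$ is fixed in Appendix E.

**Algorithm 2.** Start at the center $o_0=0$. For $l=0,\dots,J-1$:

1. Run the routine $5(J-l)$ times on $g(x)=-F(o_l+\varrho_lx)/(\mu\varrho_l^2)$.
2. Select an output $\overline X$ that lies within $1/3$ of more than half of the outputs. If there is none, select the first.
3. Put $o_{l+1}=o_l+\varrho_l\overline X$.

Report $o_J$.

Every node keeps a copy of the state, and node 1 broadcasts the draws $z$ and $\Phi$. For a measurement at $x$, the nodes play $o_l+\varrho_lx$ and then $o_l$, for $m_l$ timeslots each. They broadcast the differences $\Delta_i$ of their block averages and set $Y=-\sum_i\Delta_i/(\mu\varrho_l^2)$. Every broadcast is repeated $r'$ times, and a number that never arrives is replaced by zero.

### C. Convergence results

**Theorem 2.** *Under A1–A4, for all $k$ above a threshold depending only on $N,L,\mu,R,\sigma,\tau,p$, Algorithm 2 uses at most $k$ timeslots and satisfies*
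$$D_k\le C\,\frac\sigma\mu\sqrt{\frac{N^3\ln(2+\kappa/N)}k}.$$
*For fixed parameters, only $O(\ln^3k)$ timeslots carry messages.*

*Proof.* See Appendix E.

## VII. Optimal Convergence Rate

### A. Lower bound

Write $x=(y,z)\in\mathbb R^n\times\mathbb R^n$. The unknowns are an $n\times n$ matrix $W$ and a vector $\theta\in\mathbb R^n$, both of norm at most 1. Fix two smooth functions on $[0,\infty)$:

- $\omega$ equals 1 on $[0,8]$, has $0\le\omega'\le1$, and has $\omega'=1$ on $[9,\infty)$;
- $\chi$ equals 1 on $[0,\frac12]$, vanishes on $[1,\infty)$, and has $-3\le\chi'\le0$.

For $\rho\in(0,1]$ and $A=3\cdot10^6$, put
$$v=z-Wy,\qquad \Gamma=\|v\|^2+\rho^2\omega(\|x\|^2),\qquad x^*=(\theta,W\theta),$$
$$f_{W,\theta}(x)=\tfrac12\|y\|^2+\omega(\|x\|^2)+A\ln\Gamma-\theta^Ty\;\chi\Big(\frac{\|v\|^2}{\rho^2}\Big)\chi\Big(\frac{\|x\|^2}{3200}\Big). \tag{3}$$

**Lemma 4.** *There is an absolute constant $K\ge1$ such that $f=f_{W,\theta}$ satisfies, at every $x$:*

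- *(a) $(x-x^*)^T\nabla f(x)\ge\frac13\|x-x^*\|^2$;*
- *(b) $\|\nabla^2f(x)\|\le K/\rho^2$;*
- *(c) $\nabla_Wf=b_1y^T$ and $\nabla_\theta f=b_2y$, for a vector $b_1$ and a scalar $b_2$ with $\|b_1\|^2\le K/\Gamma$ and $b_2^2\le K\rho^2/\Gamma$.*

*Proof.* See Appendix F.

**Lemma 5.** *Let $n\ge3$, $\zeta=1/(n\rho^2)$ and $k\ge n\ln(2+\zeta)$. Suppose that $f_{W,\theta}$ is queried adaptively $k$ times, with independent Gaussian noise of variance*
$$\varsigma^2=\frac{72Kk}{n^3\ln(1+\zeta)}.$$
*Then every estimator satisfies $\sup_{W,\theta}\mathbb E\|\widehat\theta-\theta\|^2\ge c$.*

*Proof.* See Appendix G.

**Theorem 3.** *Let $N\ge6$ and $\kappa\ge\kappa_0:=3K$. For all $k$ above a threshold depending only on the parameters, every algorithm, even a centralized one, has an instance satisfying A1–A3 on which*
$$D_k\ge c\,\frac\sigma\mu\sqrt{\frac{N^3\ln(1+\kappa/N)}k}.$$

*Proof.* See Appendix H.

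### B. Main result

Let $D_k^*$ be the infimum, over all algorithms of Section III, of the supremum of $D_k$ over the instances satisfying A1–A4.

**Theorem 4.** *There are absolute constants $c,C,\kappa_0$ such that, for $N\ge6$, $\kappa\ge\kappa_0$, $p\in(0,1]$ and all sufficiently large $k$,*
$$c\,\frac\sigma\mu\sqrt{\frac{N^3\ln(1+\kappa/N)}k}\;\le\;D_k^*\;\le\;C\,\frac\sigma\mu\sqrt{\frac{N^3\ln(1+\kappa/N)}k}.$$

*Proof.* The lower bound is Theorem 3. If $\kappa\le N$, use Theorem 1 and $\ln(1+\kappa/N)\ge(\kappa/N)\ln2$. If $\kappa>N$, use Theorem 2 and $\ln(2+\kappa/N)\le2\ln(1+\kappa/N)$. ∎

**Remark 3.** The hard instances satisfy $\|\nabla^2F\|\le L$, so Theorem 4 also holds for the smaller class with $L$-Lipschitz gradient. On a bounded box they satisfy the Lipschitz condition of [1] as well.

**Remark 4.** Theorems 1 and 2 apply in particular to strongly concave functions. Theorem 3 uses functions that need not be concave, and we do not determine the rate of the concave subclass. For large $\kappa$, the exponent $3/2$ of $N$ in Theorem 4 exceeds the upper exponent known for concave functions [9].

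## VIII. Conclusion

Under the inequalities used in [1], the optimal error is now known up to an absolute constant in $N$, $\kappa$, $\sigma$, $\mu$ and $k$. Message loss does not affect its order. For $\kappa\le N$, a simple local update attains it. For $\kappa>N$, our algorithm needs memory and computation exponential in $N$. We leave open whether a polynomial-time algorithm attains the same rate, and what happens at short horizons.

## Appendix

### A. Proof of Lemma 1

The density of $\Phi_i$ vanishes at $\pm1$ and has logarithmic derivative $-\psi$. Integration by parts gives the first identity. Direct integration gives
$$\mathbb E\psi(\Phi_i)=0,\qquad \mathbb E\psi(\Phi_i)^2=\pi^2,\qquad \mathbb E\Phi_i^2=\tfrac13-\tfrac2{\pi^2}<\tfrac17 .$$
Applying A2 at $a+\gamma\Phi$ and using $\mathbb E\Phi=0$,
$$(a-a^*)^T\nabla F_\gamma(a)\le-\mu\|a-a^*\|^2-\gamma\sum_i\mathbb E[\Phi_iF_i'(a+\gamma\Phi)].$$
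Replacing $\Phi_i$ by zero inside $F_i'$ changes $F_i'$ by at most $L\gamma|\Phi_i|$ and makes the $i$th expectation vanish. Each expectation is therefore at most $L\gamma/7$ in absolute value. ∎

### B. Proof of Theorem 1

Let $d_t=\|a_t-a^*\|^2$ and $Y=\sum_j\Delta_j$. Let $\mathbb E_t$ denote expectation given the past of iteration $t$. Node $i$ receives all the values with probability $q$, independently of $(\Phi,Y)$. Hence $\mathbb E_t\widehat g=\nabla F_{\gamma_t}(a_t)$.

The segment between the two actions lies within squared distance $2(d_t+N\gamma_t^2)$ of $a^*$. By A3 and $\|\nabla F(a)\|\le NL\|a-a^*\|$,
$$\mathbb E_t[Y^2\mid\Phi]\le\frac{2\sigma^2}m+2\Big(\gamma_t^2N^3L^2+\frac{2\tau^2}m\Big)(d_t+N\gamma_t^2).$$
With $q\ge1/2$ and (1), this gives
$$\mathbb E_t\|\widehat g\|^2\le\frac{4\pi^2N\sigma^2}{m\gamma_t^2}+\mu^2t\,(d_t+N\gamma_t^2).$$
Projection does not increase the distance to $a^*$. Expanding the square and using Lemma 1 and $\kappa\ge1$,
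$$\mathbb E_td_{t+1}\le\Big(1-\frac1t\Big)d_t+\frac{9\kappa N\gamma_t^2}{7t}+\frac{4\pi^2N\sigma^2}{\mu^2t^2m\gamma_t^2}\le\Big(1-\frac1t\Big)d_t+\frac B{t^{3/2}}, \tag{4}$$
where $B=15\sigma N\sqrt\kappa/(\mu\sqrt m)$. Multiplying by $t$ and summing,
$$t\,\mathbb Ed_{t+1}\le t_0R^2+2B\sqrt t\qquad(t\ge t_0-1).$$
An iteration takes at most $3m$ timeslots, so after $k$ timeslots the current iterate is $a_{t+1}$ with $t\ge k/(3m)$. The bound follows because $30\sqrt3<52$.

By (4), $d_t+B\sum_{s\ge t}s^{-3/2}$ is a nonnegative supermartingale, so $d_t$ converges almost surely. The limit is zero by Fatou's lemma. ∎

### C. Proof of Lemma 2

*1) Normalization.* Put $d=N+1$, $b=2d/\varepsilon$ and $\widetilde\theta_j=(\theta_j,1)\in\mathbb R^d$. Regard $\nu$ as a measure on these vectors.

Choose a linear subspace $\mathcal V$ that maximizes $\nu(\mathcal V)-\varepsilon\dim\mathcal V/d$. Comparison with $\mathbb R^d$ gives $\nu(\mathcal V)\ge1-\varepsilon$. Comparison with the subspaces of $\mathcal V$ shows that, for every $i$-dimensional $\mathcal E\subseteq\mathcal V$, the points of $\mathcal V$ with nonzero projection on $\mathcal E$ have mass at least $\varepsilon i/d$. There are finitely many points, and the set of such $\mathcal E$ is compact. We may therefore replace "nonzero" by "of squared norm at least $c_\nu$", for some $c_\nu>0$ independent of $\mathcal E$.

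For positive definite $P$ on $\mathcal V$, let
$$\mathcal J(P)=b\sum_{\widetilde\theta_j\in\mathcal V}\nu_j\ln\big(1+\widetilde\theta_j^TP\widetilde\theta_j/b\big)-\ln\det P .$$
Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $P$. Taking $\mathcal E$ to be the span of the first $i$ eigenvectors shows that $\widetilde\theta_j^TP\widetilde\theta_j\ge c_\nu p_i$ on a set of mass at least $\varepsilon i/d$. Summation by parts gives
$$\mathcal J(P)\ge\sum_i\big[2\ln(1+c_\nu p_i/b)-\ln p_i\big].$$
Each summand is bounded below and tends to infinity as $p_i\to0$ or $p_i\to\infty$. So $\mathcal J$ has a minimizer $P$.

For $\widetilde\theta_j\in\mathcal V$ put
$$\omega_j=\big(1+\widetilde\theta_j^TP\widetilde\theta_j/b\big)^{-1/2},\qquad v_j=\omega_jP^{1/2}\widetilde\theta_j,$$
and put $\omega_j=0$, $v_j=0$ otherwise. Stationarity of $\mathcal J$ gives, on $\mathcal V$,
$$\sum_j\nu_jv_jv_j^T=I. \tag{5}$$
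For points of $\mathcal V$ we have $\|v_j\|^2=b(1-\omega_j^2)\le b$. The trace of (5) then gives $\sum_{\mathcal V}\nu_j(1-\omega_j^2)\le\varepsilon/2$. Consequently
$$\sum_j\nu_j\omega_j\ge\tfrac12,\qquad \nu\{j:\omega_j^2<\tfrac12\}\le2\varepsilon. \tag{6}$$

*2) Construction.* Let $y$ be the projection of $z/\sqrt b$ on $\mathcal V$. Each $y^Tv_j$ is a centered Gaussian of variance at most 1. For a family of scalars $\alpha=(\alpha_j)$ write $Q[\alpha]=\sum_j\nu_j\alpha_jv_jv_j^T$. Define
$$E_j=\exp(y^Tv_j),\qquad s=\sum_j\nu_j\omega_jE_j,\qquad w_j=\frac{\omega_jE_j}s,\qquad X=\sum_j\nu_jw_j\theta_j,$$
$$Q=Q[E],\qquad B_j=E_jQ^{-1}v_j,\qquad H_j=\operatorname{div}_yB_j-b\,y^TB_j .$$
Since $\sum_j\nu_jw_j=1$, the point $X$ lies in the convex hull and (a) holds.

The map $y\mapsto s\,(X,1)=P^{-1/2}\sum_i\nu_iE_iv_i$ has Jacobian $P^{-1/2}Q$. Its derivative along $B_j$ is thus $\omega_jE_j(\theta_j,1)$. Hence the derivative of $X$ along $B_j$ is $w_j(\theta_j-X)$.

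All these functions and their derivatives grow at most exponentially in $y$. Gaussian integration by parts therefore gives (b), and also the standard identity
$$\mathbb EH_j^2=b\,\mathbb E\|B_j\|^2+\mathbb E\operatorname{tr}\big((DB_j)^2\big), \tag{7}$$
where $DB_j$ is the Jacobian of $B_j$.

*3) Proof of (c).* By (6) and Jensen's inequality, $s\ge\frac12\exp(y^T\bar v)$ for a fixed convex combination $\bar v$ of the $v_i$. Since $y^T(v_j-\bar v)$ has variance at most 4, we get $\mathbb Ew_j^2\le4e^8<110^2$.

Similarly $\mathbb E[s/E_j]\le e^2$. If $\omega_j^2\ge1/2$, Markov's inequality gives $\mathbb P(w_j<\varepsilon)\le\sqrt2e^2\varepsilon<11\varepsilon$. With (6), this proves (c).

*4) Proof of (d).* Applying Jensen's inequality along each eigenvector of $Q[\alpha]$, and using (5), gives
$$\operatorname{tr}\phi(Q[\alpha])\le\sum_j\nu_j\phi(\alpha_j)\|v_j\|^2\qquad\text{for convex }\phi. \tag{8}$$
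For $u\in\mathcal V$ and $h=Q^{-1}u$, (5) and the Cauchy–Schwarz inequality give $(u^Th)^2\le(u^TQ[1/E]u)(h^TQh)$. As $h^TQh=u^Th$, this means $Q^{-1}\preceq Q[1/E]$. Therefore
$$\lambda_j:=E_jv_j^TQ^{-1}v_j\le\sum_i\nu_i(v_i^Tv_j)^2\,E_j/E_i .$$
The coefficients sum to $\|v_j\|^2\le b$, so Minkowski's inequality gives $\mathbb E\lambda_j^4\le Cb^4$. From (8),
$$\mathbb E\operatorname{tr}Q^{-4}\le Cd,\qquad \mathbb E\operatorname{tr}Q[E^2]^4\le Cd,\qquad \mathbb E\operatorname{tr}Q[\lambda]^4\le Cdb^4. \tag{9}$$

For the first term of (7), Hölder's inequality for traces and (9) give
$$\sum_j\nu_j\mathbb E\|B_j\|^2=\mathbb E\operatorname{tr}\big(Q^{-1}Q[E^2]Q^{-1}\big)\le Cd.$$

For the second term, put $u_i=E_i^{1/2}Q^{-1/2}v_i$ and $\alpha_{ji}=E_jv_i^TQ^{-1}v_j$. Differentiating $B_j$,
$$Q^{1/2}(DB_j)Q^{-1/2}=u_ju_j^T-\sum_i\nu_i\alpha_{ji}u_iu_i^T .$$
The $u_i$ also satisfy (5), and $\|u_i\|^2=\lambda_i$. Applying (8) to them with $\phi(x)=x^2$,
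$$\operatorname{tr}\big((DB_j)^2\big)\le2\lambda_j^2+2\sum_i\nu_i\alpha_{ji}^2\lambda_i .$$
Finally, Hölder's inequality and (9) give
$$\mathbb E\sum_{i,j}\nu_i\nu_j\alpha_{ji}^2\lambda_i=\mathbb E\operatorname{tr}\big(Q[\lambda]Q^{-1}Q[E^2]Q^{-1}\big)\le Cdb.$$
Substituting in (7), $\sum_j\nu_j\mathbb EH_j^2\le Cb^2$. This is at most $CN^2$ because $\varepsilon$ is an absolute constant. ∎

### D. Proof of Lemma 3

Let $g_\gamma(x)=\mathbb Eg(x+\gamma\Phi)$. Let $\mathbb E_t$ denote expectation given the past of iteration $t$, and omit the index $t$ elsewhere. Fix an index $*$ with $x^*\in\mathcal C_*$.

*1) The weights.* Lemma 2(b) with constant $\varphi$ gives $\mathbb E_tH_j=0$. With $\varphi=g_\gamma$ it then gives
$$\mathbb E_tG_j=\mathbb E_t\big[w_j(X-\theta_j)^T\nabla g_\gamma(X)+4\varepsilon\mathbf 1\{w_j<\varepsilon\}\big]. \tag{10}$$
By Lemma 2(a), (c) and (d),
$$\sum_j\nu_j\mathbb E_tG_j\le52\varepsilon^2,\qquad \mathbb E_tG_j^2\le s_j,\qquad \sum_j\nu_js_j\le CN^2V^2 .$$
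Since $\|\nabla g_\gamma(X)\|\le3N\kappa$, (10) also gives $|\mathbb E_tG_j|\le CV$. Hence $\eta|\mathbb E_tG_j|\le1$ when $C_0$ is large.

Projection on $[-1,1]$ moves a number $x$ by at most $x^2$. It therefore changes the mean of $\eta G_j$ by at most $\eta^2s_j$. The change is also at most 2, since both means lie in $[-1,1]$. It follows that
$$\eta\,\mathbb E_tG_j\le\mathbb E_tU_j\le\eta\,\mathbb E_tG_j+2\eta^2s_j,\qquad \mathbb E_tU_j^2\le6\eta^2s_j .$$
As $U_j\le3$, and $e^u\le1+u+2u^2$ for $u\le3$,
$$\mathbb E_t\ln\sum_j\nu_je^{U_j}\le52\eta\varepsilon^2+C\eta^2N^2V^2 .$$
The final weight of index $*$ is at most 1, so
$$\sum_tU_*\le\ln M+\sum_t\ln\sum_j\nu_je^{U_j}.$$
Taking expectations, dividing by $\eta$ and using $\ln M\le CN\ell$,
$$\sum_t\mathbb EG_*\le52\varepsilon^2T+CV\sqrt{N^3\ell T}. \tag{11}$$

*2) The moving candidate.* By Lemma 1, the vector $w_*Y\psi(\Phi)/\gamma$ has conditional mean $\mathbb E_t[w_*\nabla g_\gamma(X)]$. Its second moment is at most $CNV^2/\gamma^2$. Expand $\|\theta_*-x^*\|^2$ in step 4 and sum over $t$. Since $\delta\le N\gamma$,
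$$\sum_t\mathbb E\big[w_*(\theta_*-x^*)^T\nabla g_\gamma(X)\big]\le\frac{2\delta^2}\beta+\frac{C\beta TNV^2}{\gamma^2}\le CV\sqrt{N^3T}. \tag{12}$$

*3) Conclusion.* Lemma 1, applied to $-g$, gives $(X-x^*)^T\nabla g_\gamma(X)\ge\|X-x^*\|^2-\varepsilon^2$. Since $\|X-x^*\|^2\le4$,
$$\varepsilon\|X-x^*\|^2\le w_*(X-x^*)^T\nabla g_\gamma(X)+4\varepsilon\mathbf 1\{w_*<\varepsilon\}+\varepsilon^2w_* .$$
Sum over $t$ and use (10)–(12) and $\mathbb Ew_*\le110$. By convexity,
$$\mathbb E\|\overline X-x^*\|^2\le162\varepsilon+\frac{CV}\varepsilon\sqrt{\frac{N^3\ell}T}\le\frac1{360}$$
when $C_0$ is large. Markov's inequality finishes the proof. ∎

### E. Proof of Theorem 2

*1) Accuracy without message loss.* Suppose that $\|o_l-a^*\|\le\varrho_l$. Then the function $g$ of stage $l$ satisfies (2), and all measurement points lie within distance 3 of $x^*$. The mean of $Y$ is at most $9N\kappa/2$ in absolute value. By A3 and the choice of $m_l$, its variance is at most $2N^2\kappa^2$. Its second moment is thus at most $V^2$, and Lemma 3 applies to each run, conditionally on the earlier runs.

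With $n=5(J-l)$ runs, the probability that at least half of the outputs are farther than $1/6$ from $x^*$ is at most $2^n10^{-n/2}\le8^{-(J-l)}$. Outside this event, step 2 of Algorithm 2 finds an output within $1/3$ of a good one. Then $\|o_{l+1}-a^*\|\le\varrho_{l+1}$.

If stage $l$ is the first to fail, the final distance is at most $\varrho_l+\sum_{i\ge l}\varrho_i\le3\varrho_l$. Hence
$$\mathbb E\|o_J-a^*\|^2\le\varrho_J^2+9\sum_{l<J}8^{-(J-l)}\varrho_l^2\le10\varrho_J^2 .$$

*2) Duration.* An iteration of the routine takes at most $2m_l+(2N+2)r'$ timeslots. Summing over iterations, runs and stages gives at most
$$C_1\frac{N^3\ell\sigma^2}{\mu^2\varrho_J^4}+C_1\frac{N^3\ell\tau^2}{\mu^2\varrho_J^2}+C_1J^2TNr'$$
for an absolute constant $C_1$. Let $J$ be the largest integer for which the first term is at most $k/2$. Then $\varrho_J^2\asymp(\sigma/\mu)\sqrt{N^3\ell/k}$. For fixed parameters the other two terms are $O(\sqrt k)$ and $O(\ln^3k)$, and the last one covers all communication. So for large $k$ we have $J\ge1$ and a total of at most $k$.

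*3) Message loss.* The probability that some number fails to reach some node is at most $kN^2(1-p)^{r'}\le1/(Nk)$. Outside this event the execution agrees with the lossless one.

Whatever a node receives, its actions and its report lie in $[-2R,2R]$. All actions are therefore feasible, and the squared error never exceeds $9NR^2$. Message loss adds at most $9R^2/k$ to $D_k$, which is absorbed for large $k$. ∎

### F. Proof of Lemma 4

Write $\omega$ for $\omega(\|x\|^2)$, and $\chi_1,\chi_2$ for the two cutoff factors in (3). Note that $\|x^*\|^2\le2$, $\|v\|^2\le2\|x\|^2$ and $\|x\|^2\le9\omega$.

*(a)* Let $\mathcal D$ denote the derivative along $x-x^*$. The map $x\mapsto v$ is linear and vanishes at $x^*$, so $\mathcal D\|v\|^2=2\|v\|^2$. For $\|x\|^2\ge8$,
$$\tfrac12\|x\|^2\le x^T(x-x^*)\le\tfrac32\|x\|^2 .$$
Hence $\mathcal D\omega\ge0$ everywhere, and $\mathcal D\omega\ge\|x\|^2$ when $\|x\|\ge3$. Also $|\mathcal D\chi_1|\le6$ and $|\mathcal D\chi_2|\le9$. Differentiating (3),
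$$\mathcal Df=\|y-\theta\|^2+\mathcal D\omega+A\,\frac{2\|v\|^2+\rho^2\mathcal D\omega}\Gamma+\mathcal R,$$
where
$$\mathcal R=(1-\chi_1\chi_2)\,\theta^T(y-\theta)-\theta^Ty\;\mathcal D(\chi_1\chi_2),\qquad|\mathcal R|\le16\|x\|+1 .$$

If $\|x\|\ge40$, then
$$\mathcal Df\ge\|x\|^2-16\|x\|-1\ge\tfrac12\|x\|^2\ge\tfrac13\|x-x^*\|^2 .$$

If $\|x\|<40$, then $\chi_2=1$, $\omega\le1600$ and $\Gamma\le4800$. When $\|v\|^2\le\rho^2/2$ we have $\mathcal R=0$. Otherwise $A\|v\|^2/\Gamma\ge A/3201\ge641\ge|\mathcal R|$. In both cases
$$\mathcal Df\ge\|y-\theta\|^2+A\|v\|^2/\Gamma\ge\|y-\theta\|^2+\|v\|^2 .$$
Since $z-W\theta=v+W(y-\theta)$, the right side is at least $\frac13\|x-x^*\|^2$.

*(b)* The first two terms of (3) have Hessians bounded by $C$. We have $\Gamma\ge\rho^2$, $\|\nabla^2\Gamma\|\le C$ and $\|\nabla\Gamma\|^2\le C(\|v\|^2+\rho^4\|x\|^2)\le C\Gamma$. So $\|\nabla^2\ln\Gamma\|\le C/\rho^2$.

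The last term of (3) is supported on $\{\|v\|\le\rho,\ \|x\|^2\le3200\}$. There the first and second derivatives of $\chi_1$ are at most $C/\rho$ and $C/\rho^2$. The other factors and their first two derivatives are bounded by $C$.

*(c)* The function depends on $W$ only through $v$. Thus
$$b_1=-\frac{2Av}\Gamma+\theta^Ty\;\chi_2\,\chi'\Big(\frac{\|v\|^2}{\rho^2}\Big)\frac{2v}{\rho^2},\qquad b_2=-\chi_1\chi_2 .$$
The first term of $b_1$ has squared norm at most $4A^2/\Gamma$. The second has norm at most $C/\rho$. That term and $b_2$ vanish outside the support described in (b), on which $\Gamma\le3201\rho^2$. ∎

### G. Proof of Lemma 5

We bound a Bayes risk. By conditioning on the random seed, we may take the algorithm to be deterministic.

*1) Prior.* An $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries has expected norm at most 2 [19, Theorem II.13]. Let $W_0$ have independent $\mathcal N(0,1/(25n))$ entries. Then $\mathbb P(\|W_0\|\le4/5)\ge1/2$.

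Give $W$ the density of $W_0$ multiplied by $\min\{1,5(1-\|W\|)_+\}^2$ and normalized. This density is Lipschitz and is supported on $\|W\|\le1$. The operator norm is 1-Lipschitz for the Frobenius norm, so the score $Z_0$ of this density satisfies
$$\mathbb E\|Z_0\|_F^2\le2\,\mathbb E\big(25n\|W_0\|_F+10\big)^2\le Cn^3 .$$
Independently, let $\sqrt n\,\theta$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|\theta\|\le1$, and the score $Z_0'$ of $\theta$ satisfies $\mathbb E\|Z_0'\|^2=\pi^2n^2$.

Let $x_t=(y_t,z_t)$ be the queries, and let $\varsigma\xi_t$ be the noise. The joint density of $(W,\theta)$ and the first $t$ observations has scores $Z_t$ in $W$ and $Z_0'+M_t$ in $\theta$, where
$$Z_t=Z_0+\sum_{s\le t}\frac{\xi_s}\varsigma\nabla_Wf(x_s),\qquad M_t=\sum_{s\le t}\frac{\xi_s}\varsigma\nabla_\theta f(x_s).$$
For fixed observations, this density is Lipschitz and compactly supported in $(W,\theta)$. We may therefore integrate by parts in these variables. In doing so, the queries and all other functions of the observations are constants.

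*2) A shrinking metric.* Put $\ell'=\ln(2+\zeta)$ and $\epsilon=n\ell'/(4k)\le1/4$. Define $S_0=I$ and
$$S_t=S_{t-1}-\epsilon\,\frac{S_{t-1}y_ty_t^TS_{t-1}}{y_t^TS_{t-1}y_t}.$$
When $y_t=0$, all fractions with this denominator are read as zero. The matrix $S_t$ is determined by the first $t-1$ observations. Moreover $0\prec S_t\preceq S_{t-1}$, and
$$\det S_k\ge(1-\epsilon)^k\ge e^{-n\ell'/2}. \tag{13}$$
Let $v_t$ and $\Gamma_t$ be the values of $v$ and $\Gamma$ at $x_t$, and put
$$\alpha_t=\frac{y_t^TS_{t-1}y_t}{\Gamma_t}\le\frac9{\rho^2}.$$

*3) A Hardy inequality.* The matrix field $W\mapsto v_t(S_{t-1}y_t)^T/\Gamma_t$ has divergence
$$-\alpha_t\big(n-2\|v_t\|^2/\Gamma_t\big)\le-(n-2)\alpha_t .$$
Integration by parts gives
$$(n-2)\,\mathbb E\alpha_t\le\mathbb E\big[v_t^TZ_{t-1}S_{t-1}y_t/\Gamma_t\big].$$
By the Cauchy–Schwarz inequality and $\|v_t\|^2\le\Gamma_t$,
$$\mathbb E\,\frac{\|Z_{t-1}S_{t-1}y_t\|^2}{y_t^TS_{t-1}y_t}\ge(n-2)^2\,\mathbb E\alpha_t. \tag{14}$$

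*4) Information about $W$.* Let $I_t=\mathbb E\operatorname{tr}(Z_tS_tZ_t^T)$. The variable $\xi_t$ is independent of $(W,\theta)$ and the past, so the cross term in $I_t$ vanishes. By (14) and Lemma 4(c),
$$I_t\le I_{t-1}-\big(\epsilon(n-2)^2-K/\varsigma^2\big)\,\mathbb E\alpha_t .$$
Since $n\ge3$, we have $\epsilon(n-2)^2\ge n^3\ell'/(36k)$. Also $K/\varsigma^2\le n^3\ell'/(72k)$. From $I_k\ge0$ and $I_0\le Cn^3$ we obtain
$$\sum_{t\le k}\mathbb E\alpha_t\le Ck/\ell'. \tag{15}$$

*5) Information about $\theta$.* Expand $\mathbb E[M_t^TS_tM_t]$ in the same way. Using $S_t\preceq S_{t-1}$, Lemma 4(c) and (15),
$$\mathbb E[M_k^TS_kM_k]\le\frac{K\rho^2}{\varsigma^2}\sum_t\mathbb E\alpha_t\le Cn^2\,\frac{\ln(1+\zeta)}{\zeta\,\ell'}.$$
Let $\Pi$ be the projection on the eigenvectors of $S_k$ with eigenvalue at least $e^{-\ell'}$. All eigenvalues are at most 1, so (13) gives $\operatorname{tr}\Pi\ge n/2$. Also $\Pi\preceq(2+\zeta)S_k$. Hence
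$$\mathbb E\|\Pi(Z_0'+M_k)\|^2\le Cn^2\Big(1+\frac{(2+\zeta)\ln(1+\zeta)}{\zeta\ln(2+\zeta)}\Big)\le Cn^2,$$
uniformly in $\zeta>0$.

Both $\Pi$ and $\widehat\theta$ are functions of the observations. Integration by parts in $\theta$ gives
$$\mathbb E\big[(\widehat\theta-\theta)^T\Pi(Z_0'+M_k)\big]=\mathbb E\operatorname{tr}\Pi\ge n/2 .$$
The Cauchy–Schwarz inequality now yields $\mathbb E\|\widehat\theta-\theta\|^2\ge c$. ∎

### H. Proof of Theorem 3

Take $n=\lfloor N/2\rfloor$, $\rho^2=3K/\kappa\le1$, and $\varsigma$ as in Lemma 5. Put $h^2=\sigma/(3\mu\varsigma)$ and
$$F(a)=-3\mu h^2f_{W,\theta}(a/h).$$
If $N$ is odd, apply this formula to the first $2n$ coordinates and subtract $\mu a_N^2/2$.

By Lemma 4, $\|\nabla^2F\|\le L$ and the inequality of A2 holds with $a^*=h(\theta,W\theta)$, padded with a zero if $N$ is odd. For large $k$ we have $\|a^*\|\le\sqrt2\,h\le R$.

Let each node observe $F(a)/N$ plus independent $\mathcal N(0,\sigma^2/N)$ noise, so that A3 holds. The deviations of the $N$ observations from their average are independent of their sum, and their law does not depend on $F$. A timeslot is therefore no more informative than one query of $f_{W,\theta}$ with noise level $\sigma/(3\mu h^2)=\varsigma$.

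Apply Lemma 5 to the first $n$ coordinates of $\widehat a_k/h$. For some $(W,\theta)$,
$$D_k\ge ch^2\ge c\,\frac\sigma\mu\sqrt{\frac{n^3\ln\big(1+\kappa/(3Kn)\big)}k}.$$
Finally $N/3\le n\le N$, and $\ln(1+x/(3K))\ge\ln(1+x)/(3K)$ for $x\ge0$. ∎
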